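# Network Coding Key-Dissemination at Zero Key-Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In key-dissemination, the terminals of a noiseless acyclic network must agree on a secret key, which may be any function of the independent randomness at the sources. Key-capacity is defined with zero error and perfect secrecy. We show that a network in which no key at all meets these requirements may still carry long, perfectly secret keys once a small decoding error is allowed.

We classify all networks whose eavesdropper is confined to edges entering at most two nodes. At blocklength $n$ and fixed error probability, the optimal key length is $\Omega(n)$, or lies between $n^{\Omega(1)}$ and $O(\sqrt n)$, or is bounded. A path search decides which. When at most two edges are tapped, the middle case obeys a square-root law, up to a factor $\sqrt{\log n}$.

For larger wiretap sets, we give networks whose optimal key length is $n^{1/j}$ up to logarithmic factors, for every integer $j\ge2$. We also give a twelve-node network that has no zero-error key, yet carries $\Omega(n/\log^2n)$ key bits with polynomially small error. In these networks and in the middle case above, neither linear codes nor codes that decode source bits give any key at small error. Without secrecy, by contrast, mixing the sources never increases the key-capacity. This answers a question of Langberg and Effros.

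## I. Introduction

A secret key differs from a secret message in that nobody has to choose it. The *key-dissemination* problem of Langberg and Effros [1] brings this freedom into network coding. Sources hold independent random bits, and the terminals may agree on any uniform function of these bits that is hidden from an eavesdropper. The *key-capacity* is the best rate at which this can be done with zero error and perfect secrecy.

This work concerns networks of key-capacity zero. The following example shows that they can be useful.

Two sources hold independent uniform symbols $u,v$ from an alphabet of size $q$. A third source is usually silent, but with probability $1/q$ it produces a uniform *decoy* symbol. One relay sees $u$ and the third source. It sends $a$, which equals the decoy if there is one and $u$ otherwise. A second relay forms $b$ from $v$ in the same way. Three terminals see $(u,v)$, $(a,v)$ and $(u,b)$, and the eavesdropper sees $(a,b)$.

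Each terminal tests whether its two symbols are equal, and the tests disagree with probability $O(1/q^2)$. The eavesdropper sees $a=b$ with probability about $2/q$, and then cannot tell a true match from a decoy. Thus $\varepsilon q^2$ repetitions give on the order of $\varepsilon q$ secret bits with error $O(\varepsilon)$. The key grows roughly as the square root of the communication. We will prove that no code does substantially better, and that no zero-error code gives any key.

### A. Related work

Key-dissemination was introduced in [1] and extended to several terminal sets in [2]. The closest prior result is [3], which characterizes positive rate against one eavesdropping node. For several colluding nodes, [4] gives rates under vertex-connectivity assumptions. One-shot key agreement on undirected networks is studied in [5]. These works require exact agreement. Whether vanishing error can improve on zero error was asked for ordinary network coding in [6].

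Our codes hide which of two causes produced a public event. That idea goes back to Alpern and Schneider [7]. Correlated noise is used to hide the inputs of an approximate multiplication in [8].

Our converses combine the change-of-measure method [9] with repeated conditional copying. Copying underlies the non-Shannon inequalities of Zhang and Yeung [10] and the infinite sequence of Matúš [11]. The gap we find between exact and approximate agreement is akin to the essentially conditional inequalities of [12]. Square-root laws are known for bounded-storage key agreement [13] and covert communication [14]. They arise there from storage or detectability constraints, which our model does not have.

### B. Main questions and results

Two questions guide this work.

**Question 1 (What survives at zero capacity?).** *How long can a perfectly secret key be if the terminals may err with small probability?*

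**Question 2 (When is mixing needed?).** *Can the same keys be obtained by decoding source bits, or by linear codes?*

*1) A sufficient condition.* For arbitrary wiretap sets, Theorem III.1 gives a linear-programming condition under which keys of polynomial length exist.

*2) Two eavesdropped nodes.* Theorem III.2 sorts all such networks into three regimes. In particular, it decides which of them have positive rate, and the answer is the same for zero error and for any fixed error probability. For two tapped edges it gives the square-root law, up to a factor $\sqrt{\log n}$.

*3) Larger wiretap sets.* Theorem III.3 realizes every growth rate $n^{1/j}$ with $j\ge2$, up to logarithmic factors. Theorem III.4 uses six tapped edges to obtain an almost linear key in a network that has no zero-error key.

*4) Mixing.* Theorem III.5 shows that, in these zero-capacity networks, keys with small error require non-linear mixing. It also shows that mixing does not increase the key-capacity when no secrecy is required, which was left open in [1].

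## II. Model

**Instances and codes.** As in [1], an instance $\mathcal I=(G,S,D,\mathcal B)$ consists of a directed acyclic network $G$ with edge capacities $c_e>0$, a set $S$ of $r$ sources, a set $D$ of terminals, and a family $\mathcal B$ of wiretap sets of edges. Each source has an unlimited supply of independent uniform bits.

At blocklength $n$, edge $e$ carries a message $Y_e$ from an alphabet of size $\lfloor2^{c_en}\rfloor$, computed from the information at its tail. We write $X_s$ for the randomness of source $s$, and $X_C$, $Y_\beta$ for tuples. Logarithms are binary.

**Key length.** A code has *key length $k$ and error $\varepsilon$* if some function $K$ of the source bits satisfies the following.

- **Uniformity:** $K$ is uniform on a set of size $2^k$.
- **Decoding:** With probability at least $1-\varepsilon$, all terminals output $K$.
- **Secrecy:** $I(K;Y_\beta)=0$ for every $\beta\in\mathcal B$.

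Let $L(n,\varepsilon)$ be the supremum of such $k$. The key-capacity of [1] is $\mathbf R_{\rm key}=\limsup_n L(n,0)/n$. Throughout,
$$\delta=\log\frac1{1-\varepsilon}.$$
Constants in upper bounds on $L$ depend only on the instance. Lower bounds hold for each fixed $\varepsilon\in(0,1)$ and all large $n$, unless another error is specified.

A code is *2-stage* if, with probability at least $1-\varepsilon$, all terminals recover a fixed finite collection of source bits that determines $K$. Secure multicast is the special case in which $K$ is that collection. Its capacity, with every source allowed to supply message bits, is $\mathbf R_{\rm sec}$, or $\mathbf R^L_{\rm sec}$ for linear codes.

**Hidden blocks.** Fix $\beta\in\mathcal B$. Paths of length zero are allowed below.

- For a node $v$, let $S(v)$ be the set of sources with a path to $v$ that avoids $\beta$.
- For $e\in\beta$ with tail $v$, let $S_e=S(v)$.
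- For a terminal $d$, let $\beta_d$ be the set of edges of $\beta$ whose head has a path to $d$.

The *blocks* of $d$ are the classes of the finest partition of $S$ in which every $S_e$ with $e\in\beta_d$ lies within one class. A block of $d$ is *hidden* if it is disjoint from $S(d)$. Let $\mathcal H_\beta$ collect the hidden blocks of all terminals.

A *fractional partition* assigns nonnegative weights to the members of $\mathcal H_\beta$ so that the blocks containing any given source have total weight 1.

## III. Formal statement of results

**Theorem III.1 (Polynomial keys).** *If no $\mathcal H_\beta$ has a fractional partition, then $L(n,\varepsilon)\ge n^\gamma$ for some $\gamma>0$ that depends only on the instance.*

In the theorem above, an empty family $\mathcal B$ is read as $\{\emptyset\}$. The same applies to the next one.

**Theorem III.2 (Two eavesdropped nodes).** *Suppose that the edges of each $\beta\in\mathcal B$ enter at most two nodes. Exactly one of the following holds, and which one can be decided in time polynomial in the size of $G$ and of the list $\mathcal B$.*

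1. $\mathbf R_{\rm key}>0$.
2. *$L(n,0)=0$, and $n^\gamma\le L(n,\varepsilon)\le O(\sqrt{n\delta}+\delta)$ for some $\gamma>0$. If every $\beta$ has at most two edges, then also $L(n,\varepsilon)=\Omega(\sqrt{n/\log n})$.*
3. *$L(n,\varepsilon)\le(2r+1)\delta$ for all $n$ and $\varepsilon$.*

For $t\ge1$, the instance $\mathcal I_t$ has unit capacities and sources $s_0,\dots,s_t,z_1,\dots,z_t$. A terminal $d_0$ receives edges from all $s_i$. For each $j=1,\dots,t$ there are four further nodes:

- a relay $a_j$ with edges from $s_0,\dots,s_{j-1},z_j$;
- a relay $b_j$ with edges from $s_j,z_j$;
- a terminal with edges from $a_j$ and from $s_j,\dots,s_t$;
- a terminal with edges from $b_j$ and from all $s_i$ with $i\ne j$.

The only wiretap set consists of the $2t$ edges that leave relays. The example in the introduction is $\mathcal I_1$.

**Theorem III.3 (Every root occurs).** *In $\mathcal I_t$ we have $L(n,0)=0$ and*
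$$\Omega\!\left(\frac{n^{1/(t+1)}}{\log^{2t}n}\right)\le L(n,\varepsilon)\le O\!\left(n^{\frac1{t+1}}\delta^{\frac t{t+1}}+\delta\right).$$

The instance $\mathcal I^*$ has unit capacities, sources $s_0,s_1,z$ and terminals $d_0,d_1,d_2$. Its only wiretap set consists of the six edges of the paths
$$a_1\to a_2\to a_3\to d_1,\qquad b_1\to b_2\to b_3\to d_2.$$
The remaining edges go from $s_0$ to $a_1,a_3,b_2,d_0,d_2$, from $s_1$ to $b_1,b_3,a_2,d_0,d_1$, and from $z$ to $a_1,b_1$.

**Theorem III.4 (Almost linear keys).** *In $\mathcal I^*$ we have $L(n,0)=0$ for every $n$, while $L(n,n^{-c})=\Omega(n/\log^2n)$ for every fixed $c>0$.*

**Theorem III.5 (Mixing).**

*(a) In alternative 2 of Theorem III.2, in $\mathcal I_t$ and in $\mathcal I^*$, every 2-stage code has $k\le(r+1)\delta$, and every linear code with $\varepsilon<1/2$ has $k=0$.*

*(b) In every instance with $\mathcal B=\emptyset$, we have $\mathbf R_{\rm key}=\mathbf R_{\rm sec}=\mathbf R^L_{\rm sec}$.*

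## IV. Proofs

The constructions produce raw bits on which the terminals disagree much less often than the eavesdropper is uncertain. The quantitative converses condition on successful decoding, which makes decoding exact and leaves the sources nearly independent. The eavesdropper then runs a terminal's decoder on $m$ sampled inputs. Sampling costs $O(m\delta)$ bits, and in the basic case it leaves only $O(n/m)$ bits of uncertainty.

### Preliminaries

The bits of a source affect messages and outputs only through the finite encoding and decoding tables that they select. In converses we may therefore take each $X_s$ to be finite-valued. Let $\mu$ be the product law of $X=X_S$.

**Lemma IV.1.** *Fix $\beta$ and a terminal $d$. The output of $d$ is a function of $(X_{S(d)},Y_{\beta_d})$. Given $Y_{\beta_d}$, the variables $X_C$ for the blocks $C$ of $d$ are independent.*

*Proof.* By induction in topological order, the information at a node $v$ is a function of $X_{S(v)}$ and of the messages on those edges of $\beta$ whose head reaches $v$. This gives the first claim. It also shows that the event $\{Y_{\beta_d}=y\}$ is an intersection of events, one for each $e\in\beta_d$, that depend only on $X_{S_e}$. Its indicator therefore factors over the blocks. ∎

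In constructions for a fixed $\beta$, each source sends its variables along all paths that avoid $\beta$. Each $e\in\beta$ *publishes* a message, and published messages are forwarded along all paths. If every variable and message has at most $b$ bits, blocklength $O(b)$ suffices. Distance always means total variation distance.

**Lemma IV.2.** *Suppose that for each $\beta$ there is a code of blocklength $n_\beta$ and a $k$-bit string $K'$ with two properties. All terminals output $K'$ except with probability $\eta$. The pair $(K',Y_\beta)$ is within distance $\eta$ of a pair whose first entry is uniform and independent of its second. Then $L(\sum_\beta n_\beta,\,3\eta|\mathcal B|)\ge k$.*

*Proof.* The pair $(K',Y_\beta)$ is within $2\eta$ of the product of the uniform law and the actual law of $Y_\beta$. Use unused source bits to realize a maximal coupling for each value of $Y_\beta$. This gives a uniform $K_\beta$, independent of $Y_\beta$, with $\Pr[K_\beta\ne K']\le2\eta$. Run the codes independently and set $K=\bigoplus_\beta K_\beta$. ∎

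We use the following form of the leftover hash lemma [15], with the seed fixed by averaging.

**Lemma IV.3.** *Let $(\kappa_i,T_i)$, $i\le N$, be independent pairs in which every guess of the bit $\kappa_i$ from $T_i$ fails with probability at least $\rho$. If $\rho N\ge2k$, then for some $k$-bit function $h$, the pair $(h(\kappa_1,\dots,\kappa_N),(T_i)_i)$ is within $2^{-k/2}$ of a uniform string paired with an independent $(T_i)_i$.*

For converses, let $\nu$ be the law conditioned on successful decoding. Then $D(\nu\|\mu)\le\delta$, and under $\nu$ the key equals every terminal's output. Before conditioning, $K$ is uniform and independent of $Y_\beta$. Conditioning changes the law of $(K,Y_\beta)$ by divergence at most $\delta$, so
$$k\le H_\nu(K|Y_\beta)+\delta.\tag{1}$$
The same statements hold for any sub-event of success of probability at least $2^{-\delta'}$, with $\delta'$ in place of $\delta$.

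**Lemma IV.4.** *Let $\mu,\nu$ be laws on a finite space with $D(\nu\|\mu)\le\Delta$.*

*(a) Suppose that $P_0,\dots,P_g$ are independent given $T$ under $\mu$, and let $P_{-j}$ omit $P_j$. Then for every $K$,*
$$I_\nu(K;P_1,\dots,P_g|T)\le g\Delta+\sum_{j=1}^gH_\nu(K|T,P_{-j}).$$

*(b) Let $P,V$ be independent under $\mu$. To* copy $V$ over $P$ *means to extend $\nu$ by a fresh sample from $\nu_{V|P}$, and $\mu$ by an independent sample from $\mu_V$. After $h$ such steps on pairs of original variables, the divergence is at most $(h+1)\Delta$. Under $\nu$, the copies have mutual information at most $h\Delta$ with the original variables.*

*Proof.* (a) The chain rule for divergence gives $I_\nu(P_j;P_{-j}|T)\le\Delta$. Hence
$$I_\nu(K;P_j|P_1,\dots,P_{j-1},T)\le I_\nu(K,P_{-j};P_j|T)\le\Delta+H_\nu(K|T,P_{-j}).$$
Sum over $j$.

(b) Each step adds $D(\nu_{V|P}\|\mu_V\,|\,\nu_P)\le\Delta$ to the divergence. The sum of these terms also bounds the mutual information. ∎

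When $K$ is a function of $(P_1,\dots,P_g,T)$ under $\nu$, the left side of (a) equals $H_\nu(K|T)$.

**The decoy gadget.** Let $q\ge2$ be a power of two, and let $u,v$ be independent and uniform on $[q]$. Independently, let $z=\bot$ with probability $1-1/q$, and let $z$ be uniform on $[q]$ otherwise. Set $(a,b)=(u,v)$ if $z=\bot$, and $(a,b)=(z,z)$ otherwise. Put $\kappa=1[u=v]$.

- **(G1)** Each of $1[a=v]$ and $1[u=b]$ differs from $\kappa$ with probability at most $2/q^2$. An error requires $z\ne\bot$ and one of two coincidences of probability $1/q$. This holds for any $u$ independent of $(v,z)$.
- **(G2)** Every guess of $\kappa$ from $(a,b)$ fails with probability at least $1/(2q)$. The events $\{z=\bot,u=v\}$ and $\{z\ne\bot,u\ne v\}$ both have probability $(q-1)/q^2$. They give the same law of $(a,b)$ and opposite values of $\kappa$.

### Proof of Theorem III.1

Fix $\beta$, and write $w(C)=\sum_{s\in C}w_s$. By Farkas' lemma, some $w\in\mathbb R^S$ has $w(S)<0$ and $w(C)\ge0$ for all $C\in\mathcal H_\beta$. Add a positive constant to every coordinate and rescale, so that
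$$w(S)=0,\qquad w(C)\ge1\quad(C\in\mathcal H_\beta).$$
Let $W=\sum_s\max(-w_s,0)$ and $p=k^{-2}$.

Source $s$ draws a bit $x_s$ with $\Pr[x_s=1]/\Pr[x_s=0]=p^{w_s}$. Then $\pi=\Pr[x=0]\ge2^{-r}p^W$, and $x$ is the indicator of a set $C$ with probability $\pi p^{w(C)}$. Each $e\in\beta$ publishes $x_s\oplus x_{s'}$ for all $s,s'\in S_e$.

Put $\kappa=1[x=0]$. A terminal guesses $\kappa=1$ exactly when all the bits it sees are zero. It errs only if $x$ is the indicator of a nonempty union of its hidden blocks, which has probability at most $2^r\pi p$. The all-zero and all-one vectors both have probability $\pi$ and publish the same messages. So every guess of $\kappa$ by the eavesdropper fails with probability at least $\pi$.

Repeat $N=\lceil2k/\pi\rceil=O(k^{2W+1})$ times. The probability of any error is at most $N|D|2^r\pi p=O(1/k)$. Lemmas IV.3 and IV.2 give the theorem for every $\gamma<1/(2W+1)$, with $W$ maximized over $\beta$. ∎

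### Proof of Theorem III.2

**The criterion.** Fix $\beta$, and split it as $\beta^1\cup\beta^2$ according to the heads of its edges. Each $\beta_d$ is one of $\emptyset,\beta^1,\beta^2,\beta$. A terminal has *type 0* if $\beta_d=\emptyset$. Otherwise it has *type 12* if $\beta_d=\beta$, and *type* $i$ if $\beta_d=\beta^i\ne\beta$. Hidden blocks inherit the type of their terminal.

Terminals of one type have the same blocks. Let $S^*$ be the union of the hidden blocks of type 12. Every block lies inside $S^*$ or is disjoint from it. Call a source outside $S^*$ *loose* if it forms a hidden block of type 0.

Build a bipartite multigraph as follows.

- The left vertices are the hidden blocks of type 1 outside $S^*$, and an extra vertex $\mathsf L$.
- The right vertices are the hidden blocks of type 2 outside $S^*$, and an extra vertex $\mathsf R$.
- Each source outside $S^*$ is an edge. Its left end is the left block containing it, or $\mathsf L$ if there is none. Its right end is defined likewise.

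Loose edges may be traversed only from right to left, and other edges in both directions. There are three cases.

- **(i)** Some path from $\mathsf L$ to $\mathsf R$ has no loose edge.
- **(ii)** Such paths exist, but each has a loose edge.
- **(iii)** There is no path from $\mathsf L$ to $\mathsf R$.

We show that alternative 1 holds if every $\beta$ is in case (i), that alternative 3 holds if some $\beta$ is in case (iii), and that alternative 2 holds otherwise. The alternatives are mutually exclusive, so this proves the theorem.

**Codes in case (i).** Let $P$ be the set of sources on a simple path without loose edges. Then $|P|$ is odd, and every hidden block contains zero or two members of $P$.

Each source draws a uniform bit $x_s$, and each $e\in\beta$ publishes the pairwise sums within $S_e$. A terminal learns all bits in its non-hidden blocks and all pairwise sums in its hidden blocks. It can therefore compute $\bigoplus_{s\in P}x_s$. Complementing all bits flips this sum and preserves $Y_\beta$, so the sum is perfectly secret. Repetition gives $k$ exact key bits at blocklength $O(k)$. If all $\beta$ are in case (i), Lemma IV.2 with $\eta=0$ gives $\mathbf R_{\rm key}>0$.

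**Codes in case (ii).** Take any simple path from $\mathsf L$ to $\mathsf R$. Give weight $-1$ to its left-to-right edges, weight $+1$ to its other edges, and weight 0 to all remaining sources. Every hidden block has nonnegative weight, and the total is $-1$. Hence there is no fractional partition in cases (i) and (ii). If no $\beta$ is in case (iii), Theorem III.1 applies.

Now suppose that $\beta$ is in case (ii) and has at most two edges. An interior vertex of a simple path is a block with at least two sources. So $\beta^1=\{e\}$, $\beta^2=\{e'\}$, and the path is
$$\mathsf L\xrightarrow{\ s'\ }S_{e'}\xrightarrow{\ s''\ }S_e\xrightarrow{\ s\ }\mathsf R,$$
where $s$ and $s'$ are not loose. Let $s,s',s''$ generate the variables $u,v,z$ of the decoy gadget, respectively.

Edge $e$ publishes $a$. For each source in $S_e$, it also publishes $u$ encrypted with a fresh one-time pad from that source. Edge $e'$ does the same with $b$ and $v$. The encryptions are independent of the gadget, so (G2) still applies. Every terminal can estimate $\kappa$:

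- A terminal of type 0 knows $u$ and $v$, because $s$ and $s'$ are not loose.
- A terminal of type 1 knows $a$. It also knows $v$, because $\{s'\}$ is one of its blocks and is not hidden. Type 2 is symmetric.
- For a terminal of type 12, the block $S_e\cup S_{e'}$ is not hidden. It therefore has one of the pads, and learns $(u,b)$ or $(a,v)$.

Use $N=4qk$ gadgets and apply Lemma IV.3. By (G1), the probability of any error is at most $4N/q^2=16k/q$. For fixed $\varepsilon$ we may take $q=O(k)$, so the blocklength is $O(k^2\log k)$. Lemma IV.2 gives $L(n,\varepsilon)=\Omega(\sqrt{n/\log n})$.

**Setting up the converses.** Mark the vertices reachable from $\mathsf L$. In case (ii) use no loose edges for this. In case (iii) also use loose edges in their allowed direction. In both cases $\mathsf R$ is unmarked.

Select the unmarked left blocks and the marked right blocks. Discard those that contain only loose sources, and call the rest $C_1,\dots,C_g$. The two ends of a non-loose edge are both marked or both unmarked. Hence every non-loose source outside $S^*$ lies in exactly one $C_j$, and $g\le r$. In case (iii), each loose source lies in at most one $C_j$, since a marked right end forces a marked left end.

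Suppose that a terminal $d$ has type $i\in\{1,2\}$. Then no edge of $\beta$ precedes an edge of $\beta^i$: a predecessor in $\beta^i$ would close a cycle, and any other predecessor would belong to $\beta_d$. So $Y_e$ is a function of $X_{S_e}$ for each $e\in\beta^i$.

Let $A_j$ collect the messages $Y_e$ with $e\in\beta^i$ and $S_e\subseteq C_j$, where $i$ is the type of $C_j$. Then $A_j$ is part of $Y_\beta$ and is a function of $X_{C_j}$. By Lemma IV.1, under $\nu$,
$$K\text{ is a function of }(A_j,X_{S\setminus C_j})\text{ for each }j,\text{ and of }X_{S\setminus\{s\}}\text{ for each loose }s.\tag2$$

Put $Q=X_{S^*}$. Lemma IV.1 and Lemma IV.4(a), applied to the hidden blocks of type 12 with $T=Y_\beta$, give
$$H_\nu(K|Y_\beta)\le H_\nu(K|Y_\beta,Q)+r\delta.\tag3$$

**Converse in case (iii).** The sets $C_j$ and the uncovered loose singletons partition $S\setminus S^*$. Under $\mu$, their variables are independent given $T=(A_1,\dots,A_g,Q)$. By (2) and Lemma IV.4(a), $H_\nu(K|T)\le r\delta$. With (1) and (3), this gives $k\le(2r+1)\delta$.

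**Converse in case (ii).** Let $Z$ be the randomness of the loose sources. Let $U_j$ be that of the non-loose sources in $C_j$, and put $U=(U_1,\dots,U_g)$.

Lemma IV.4(a), applied to the individual loose sources, gives $H_\nu(K|U,Q)\le r\delta$. So some function $F$ satisfies $K=F(U,Q)$ with $\nu$-probability at least $2^{-r\delta}$. Condition further on this event and keep the name $\nu$. Statements (1)–(3) and the divergence bound now hold with $\Delta=(r+1)\delta$ in place of $\delta$.

For each $j$, copy $V_j^0=X_{S\setminus C_j}$ over $X_{C_j}$ a total of $m$ times, obtaining $V_j^1,\dots,V_j^m$. Let $\Sigma$ collect all copies. Let $K_j^i$ be the value of $F$ at $(X_{C_j},V_j^i)$, and put $W_j=(K_j^1,\dots,K_j^m)$.

Since $F$ ignores loose sources, $K_j^i$ is always a function of $(U_j,V_j^i)$. The pair $(X_{C_j},V_j^i)$ has the same law under $\nu$ as $X$. So by (2), $K_j^i$ is also a function of $(A_j,V_j^i)$ under $\nu$.

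The pairs $(K_j^i,V_j^i)$, $0\le i\le m$, are exchangeable, and $K_j^0=K$. With $c=\sum_{e\in\beta}c_e$, the chain rule gives
$$(m+1)\,H_\nu(K|W_j,V_j^0,\dots,V_j^m)\le H_\nu(K_j^0,\dots,K_j^m|V_j^0,\dots,V_j^m)\le H_\nu(A_j)\le cn.$$

Let $T=(W_1,\dots,W_g,\Sigma,Q)$. Under the extended $\mu$, the variables $Z,U_1,\dots,U_g$ are independent given $T$, because $W_j$ is a function of $(U_j,\Sigma)$. Apply Lemma IV.4(a). The term for $Z$ vanishes, and the term for each $U_j$ is at most $cn/(m+1)$. Thus
$$H_\nu(K|T)\le\frac{rcn}{m+1}+(r+1)(rm+1)\Delta.$$

Under $\nu$, the variable $T$ is a function of $(Y_\beta,\Sigma,Q)$. Also $I_\nu(X;\Sigma)\le rm\Delta$ by Lemma IV.4(b). Together with (3), this yields
$$H_\nu(K|Y_\beta)\le H_\nu(K|T)+rm\Delta+r\Delta=O\!\left(\frac n{m+1}+(m+1)\delta\right).$$
Take $m+1=\lceil\sqrt{n/\delta}\,\rceil$ and use (1). If $\delta=0$, let $m\to\infty$. ∎

*Remark.* In case (ii), a loose edge on a simple path joins two hidden blocks, so terminals of types 0, 1 and 2 all occur. The intermediate regime is therefore absent with one eavesdropped node or with two terminals.

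### Proof of Theorem III.3

**Code.** Let $q=2^\ell$, $\lambda=(t+2)\ell$ and $N=q\lambda$. A *level-0 bit* is a fresh uniform bit of $s_0$.

To form a *level-$j$ bit*, take $N\ell$ independent level-$(j-1)$ bits and group them into $N$ symbols. Use these as the symbols $u$ of $N$ decoy gadgets, with $v$ supplied by $s_j$ and $z$ by $z_j$. Relays $a_j$ and $b_j$ send the symbols $a$ and $b$. The level-$j$ bit is the parity of the $N$ bits $\kappa$. It depends only on $s_0,\dots,s_j$, so $a_{j+1}$ and $d_0$ can compute it exactly.

By (G1), each of the two terminals with index $j$ estimates a level-$j$ bit with error at most $2\lambda/q$. Suppose that a terminal of index less than $j$ estimates each level-$(j-1)$ bit with error at most $\eta$. Its estimate of a symbol $u$ is wrong with probability at most $\ell\eta$. The terminal knows $v$, which is independent of both $u$ and the estimate. A wrong estimate therefore changes $\kappa$ with probability at most $2/q$, and the error at level $j$ is at most $2\lambda\ell\eta$. Hence every terminal estimates a level-$t$ bit with error at most $(2\lambda\ell)^t/q$.

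Let $\tau_j$ be the distance of a level-$j$ bit from being uniform and independent of the relay messages used to form it. If its inputs were uniform and independent of the earlier messages, (G2) would bound this distance by $(1-1/q)^N\le e^{-\lambda}$, since conditional biases of independent bits multiply. Therefore
$$\tau_0=0,\qquad\tau_j\le2N\ell\,\tau_{j-1}+e^{-\lambda}.$$
So $\tau_t\le(3N\ell)^te^{-\lambda}\le1/q$ for large $q$.

Generate $k=\lfloor c'q/\ell^{2t}\rfloor$ independent level-$t$ bits, with $c'>0$ small in terms of $t$ and $\varepsilon$. Each edge carries $O(k(N\ell)^t)=O(q^{t+1})$ bits. Lemma IV.2 gives the lower bound.

**Converse.** Let $U_i$ and $Z_i$ be the tuples of messages leaving $s_i$ and $z_i$. Let $A_i,B_i$ be the relay messages. Put
$$X^j=(U_0,U_1,Z_1,\dots,U_j,Z_j),\qquad T_j=(A_i,B_i)_{1\le i\le j}.$$

*Claim.* Let $Q$ be a finite-valued variable independent of $X^j$ under $\mu$, and let $\nu$ be any law with $D(\nu\|\mu)\le\delta$. Let $K$ be a function of $(U_0,\dots,U_j,Q)$. Suppose that under $\nu$, for each $1\le i\le j$, it is also a function of $(A_i,U_i,\dots,U_j,Q)$ and a function of $(B_i,(U_l)_{l\le j,\,l\ne i},Q)$. Then
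$$H_\nu(K|T_j,Q)\le h_j(\delta):=c_j\left(n^{\frac1{j+1}}\delta^{\frac j{j+1}}+\delta\right),$$
where $c_j$ depends only on $j$ and $t$.

It suffices to treat $\delta>0$, since $\delta=0$ follows by taking a limit. For $j=0$, the claim follows from $H_\nu(U_0)\le(2t+1)n$.

For $j\ge1$, copy $(U_j,Q)$ over $(X^{j-1},Z_j)$ a total of $m$ times, and let $\Sigma$ collect the copies. Let $W$ list the $m$ values of $K$ obtained by substituting each copy for $(U_j,Q)$.

The tuple $(K,W)$ satisfies the hypothesis for $j-1$, with side variable $Q'=(U_j,Q,\Sigma)$ and divergence at most $(m+1)\delta$. By exchangeability and the chain rule,
$$H_\nu(K|W,T_{j-1},Q')\le\frac{h_{j-1}((m+1)\delta)}{m+1}.$$

Let $T=(W,T_{j-1},B_j,Q,\Sigma)$. The pair $(W,T_{j-1})$ is a function of $(X^{j-1},\Sigma)$, and $B_j$ is a function of $(U_j,Z_j)$. So $X^{j-1}$ and $(U_j,Z_j)$ are independent given $T$ under the extended $\mu$. Under $\nu$, the key is a function of $(T,X^{j-1})$, and $W$ is a function of $(A_j,\Sigma)$. Lemma IV.4 now gives
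$$H_\nu(K|T_j,Q)\le H_\nu(K|T)+m\delta\le\frac{h_{j-1}((m+1)\delta)}{m+1}+3(m+1)\delta.$$
Choosing $m+1=\lceil(n/\delta)^{1/(j+1)}\rceil$ proves the claim.

Apply it with $j=t$, constant $Q$, and $K$ the output of $d_0$. Then use (1). ∎

### Proof of Theorem III.4

**No zero-error key.** Let $U,V,Z$ be the randomness of $s_0,s_1,z$, and let $F(U,V)$ be the output of $d_0$. Suppose that the terminals always agree. Let $(U,V,Z)$ and $(U',V',Z')$ be outcomes of positive probability with the same six tapped messages. By independence, every mixture of their coordinates has positive probability.

The outcome $(U',V,Z')$ produces the same messages on the path to $d_1$. So $d_1$ sees what it sees in $(U,V,Z)$, and $F(U',V)=F(U,V)$.

The outcome $(U',V,Z)$ produces the same messages on the path to $d_2$. So $d_2$ sees what it sees in $(U',V',Z')$, and $F(U',V)=F(U',V')$.

The tapped messages thus determine the common output, and $L(n,0)=0$.

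**One round of the code.** Let $m$ be large. Sources $s_0,s_1$ draw uniform vectors $u,v\in\{\pm1\}^{m^2}$. Source $z$ draws a uniform set $J$ of $m$ coordinates, a uniform $\zeta\in\{\pm1\}^J$, and a uniform sign $\sigma$. Let $a$ be $u$ with its $J$-coordinates replaced by $\zeta$. Let $b$ be $v$ with its $J$-coordinates replaced by $\sigma\zeta$. The raw bit is
$$\kappa=1[\langle u,v\rangle>0].$$

Node $a_1$ sends $a$. Node $a_2$ forwards it, and raises a flag if $|\langle a,v\rangle|\le m/4$. Node $a_3$ forwards both, and appends $u$ if the flag is raised. Terminal $d_1$ computes $\kappa$ exactly if it receives $u$, and otherwise uses $1[\langle a,v\rangle>0]$. The other path acts symmetrically, using $b$ and $\langle u,b\rangle$. Terminal $d_0$ computes $\kappa$ directly.

**Correctness.** Put $R=\sum_{i\notin J}u_iv_i$. Each of $\langle u,v\rangle$, $\langle a,v\rangle$ and $\langle u,b\rangle$ differs from $R$ by a sum of $m$ independent uniform signs. Call the round *good* if all three differences are at most $m/8$ in absolute value.

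By Hoeffding's inequality, a round fails to be good with probability at most $6e^{-m/128}$. In a good round, an unflagged estimate has the same sign as $\langle u,v\rangle$, so all terminals obtain $\kappa$.

**Secrecy.** We have $\langle a,b\rangle=R+\sigma m$. Call the round *balanced* if $|\langle a,b\rangle|\le m/2$, or equivalently if $m/2\le-\sigma R\le3m/2$. By the central limit theorem, this has probability more than $0.24$ for large $m$. In a good balanced round no flag is raised, and $\kappa=1[\sigma=-1]$.

Let $n_+$ and $n_-$ count the coordinates with $a_ib_i=+1$ and $a_ib_i=-1$. Summing over $J$ shows that $\Pr[a,b\mid\sigma]$ is a constant multiple of $\binom{n_\sigma}m$. In a balanced round, $|n_+-n_-|\le m/2$ and $n_\pm\ge m^2/2-m/4$. For $m\ge5$, the ratio of the two likelihoods is therefore at most
$$\left(1+\frac{m/2}{m^2/2-5m/4}\right)^m\le\left(1+\frac2m\right)^m\le e^2.$$
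So each value of $\sigma$ has posterior probability more than $1/9$.

Define an idealized pair
$$(\tilde\kappa,\tilde T)=\begin{cases}\big(1[\sigma=-1],\,(a,b)\big)&\text{in a balanced round,}\\ \big(\kappa,\,(a,b,u,v)\big)&\text{otherwise.}\end{cases}$$
Every guess of $\tilde\kappa$ from $\tilde T$ fails with probability at least $0.24/9>1/40$. In a good round, $\kappa=\tilde\kappa$ and the tapped messages are a fixed function of $\tilde T$.

Run $N=80k$ independent rounds. Choose the hash of Lemma IV.3 for the idealized pairs, and apply it to the actual bits $\kappa$. The hypothesis of Lemma IV.2 holds with
$$\eta=2^{-k/2}+6Ne^{-m/128},$$
at blocklength $O(km^2)$. Take $m=\lceil128(c+2)\ln n\rceil$, and let $k$ be a small constant multiple of $n/m^2$. Then $3\eta\le n^{-c}$ for large $n$. ∎

### Proof of Theorem III.5

**(a)** In each of these instances there is a $\beta$ for which every source lies in a hidden block. This is immediate for $\mathcal I_t$ and $\mathcal I^*$. In case (ii), a source in no hidden block would be a non-loose edge from $\mathsf L$ to $\mathsf R$.

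Consider a 2-stage code. Let $M_s$ be the decoded bits of source $s$, include them in $X_s$, and condition on all terminals recovering all of them. Let $C\ni s$ be a hidden block of a terminal $d$. By Lemmas IV.1 and IV.4(a),
$$H_\nu(M_s|Y_{\beta_d})=I_\nu(M_s;X_C|Y_{\beta_d})\le\delta.$$
Summing over $s$ gives $H_\nu(K|Y_\beta)\le r\delta$, and (1) gives $k\le(r+1)\delta$.

In a linear code, two outputs that agree with probability more than $1/2$ always agree. At $\delta=0$, the converses above show that a common output is determined by $Y_\beta$, and this conclusion does not use secrecy. The eavesdropper can then guess $K$ with probability more than $1/2$, so $k=0$.

**(b)** Take a zero-error code, order the sources, and put $R_s=I(K;X_s|X_{<s})/n$. These rates sum to $H(K)/n$.

Let $C\subseteq S$, and consider a cut of capacity $c$ that separates $C$ from a terminal. For $s\in C$, independence of the sources gives
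$$I(K;X_s|X_{<s})\le I(K;X_s|X_{<s},X_{S\setminus C}).$$
The terminal's output is a function of $X_{S\setminus C}$ and the messages on the cut. Hence
$$n\sum_{s\in C}R_s\le I(K;X_C|X_{S\setminus C})\le nc.$$

By the multi-source multicast theorem [16], whenever these cut inequalities hold, linear codes multicast independent messages with zero error at rates arbitrarily close to $(R_s)$. Thus $\mathbf R_{\rm key}\le\mathbf R^L_{\rm sec}$. The inequalities $\mathbf R^L_{\rm sec}\le\mathbf R_{\rm sec}\le\mathbf R_{\rm key}$ hold by definition. ∎

## V. Conclusions

Networks of zero key-capacity can behave very differently once a small error is allowed. The optimal key may stay bounded, grow as a root of the blocklength, or be almost linear. For two eavesdropped nodes we determined the regime of every network. For two tapped edges we also determined the order of the intermediate regime, up to a factor $\sqrt{\log n}$.

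Three questions remain open. The first is the exact order of the intermediate regime: a logarithmic gap remains for two edges, and the exponent is not determined for two nodes. The second is which networks with arbitrary wiretap sets admit any key at arbitrarily small error. The third is whether a network with no zero-error key can have positive *rate* with vanishing error. Theorem III.2 rules this out for two eavesdropped nodes. Theorem III.4 comes within a factor $\log^2n$ of it, and we have no sublinear upper bound for $\mathcal I^*$.
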